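\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Xh}{\widehat X}
\newcommand{\Yh}{\widehat Y}
\newcommand{\Sh}{\widehat S}
\newcommand{\Pb}{\overline\Phi}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A Kelly Turnpike under Distributional Ambiguity]{A Kelly Turnpike for Robust Utility Maximization with Intractable Claims under Distributional Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

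\begin{abstract}
This paper asks how an investor who holds an intractable claim with an ambiguous law invests when her horizon is long. We consider claims that scale the worth of wealth, such as a purchasing power index or a recovery rate. Classical turnpike theorems require regularly varying marginal utility, and their limit depends on its index. We show that unknown dependence and Kullback--Leibler ambiguity together remove the utility function from the limit, which is the Kelly portfolio. For the penalized problem, the ratio of optimal wealth to Kelly wealth tends to one for every smooth, strictly concave utility that is finite at zero and outgrows the logarithm, in possibly incomplete markets. For the constrained problem in the Black--Scholes market, the optimal portfolio approaches the Kelly portfolio at the sharp rate $\sqrt{\log T/T}$, even for bounded or linear utility. Finally, for power utility we compute the turnpike under superlinear $\varphi$-divergences. It depends on the growth exponent of $\varphi$ but not on the positive radius of the ambiguity set, and it is the Kelly portfolio exactly when that exponent is one.

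\smallskip\noindent
MSC codes: 91G10, 90C47, 49Q22
\end{abstract}

\maketitle

\section{Introduction}

Turnpike theorems describe optimal portfolios when the horizon is distant. If marginal utility behaves like $x^{p-1}$ for large wealth, the optimal portfolio approaches that of the power utility with exponent $p$ (see, e.g., Cox and Huang (1992), Dybvig, Rogers and Back (1999)). The growth-optimal portfolio of Kelly (1956) corresponds to $p=0$. Other investors reject it however long the horizon (Merton and Samuelson (1974)), because their expected utility is determined by exponentially unlikely market outcomes (Eden, Samuelson and Steiner (2026)).

A separate literature studies \textbf{intractable claims}, whose dependence on the market is unknown and is evaluated at its worst; see Hou and Xu (2016) and Li, Xu and Zhou (2023), and Chen and Xu (2026) for a mixture of the worst and best cases. Guan, Liang and Ma (2025) add two features to this model. The claim may enter a bivariate utility non-additively, and its marginal law is known only up to a $\varphi$-divergence. They study existence, uniqueness and duality at a fixed horizon.

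We ask what the turnpike of their model is. The claim is bounded, its ambiguity set does not grow with the horizon, and the law of the market is known, so one might expect the classical answer. However, a divergence charges little for changing the claim on a rare event, and unknown dependence allows that event to be the one on which the investor relies. We show that this can make the long-run portfolio independent of her utility.

\subsection{Problem setup}

Let $\A_T$ be the payoffs attainable at time $T$ from unit capital, and let $\nu_0$ be the nominal law of a claim $Y\in[0,1]$. The constrained and penalized problems of Guan, Liang and Ma (2025) are
\[
\sup_{X\in\A_T}\ \inf_{Y\sim\nu,\ D_\varphi(\nu,\nu_0)\le\eta}\E[U(X,Y)],
\qquad
\sup_{X\in\A_T}\ \inf_{Y\sim\nu}\big\{\E[U(X,Y)]+\theta D_\varphi(\nu,\nu_0)\big\}.
\]
We fix $U,\nu_0,\eta,\theta$ and let $T\to\infty$. The leading case is $U(x,y)=u(xy)$, where $Y$ is the fraction of wealth that retains its worth. Our assumptions require that $Y$ can be arbitrarily small, although this may be very unlikely. They exclude additive claims.

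\subsection{Challenges and contributions}

The usual proof of a turnpike theorem compares marginal utility with a power function. No such comparison is available here, since we assume no regular variation. Moreover, the worst-case law depends on the payoff and on the horizon. We work instead with the optimality conditions of the inner transport problem, which tie marginal utility to the logarithmic derivative of the worst-case density. We obtain three results.

\begin{enumerate}
\item \textbf{Penalized problem.} Take the Kullback--Leibler (KL) penalty and a nominal density that behaves like a power at zero. Let $u$ be smooth and strictly concave, with $u(0)=0$ and $u(z)/\log z\to\infty$. Then optimal wealth divided by Kelly wealth tends to $1$ in $L^1(\mP)$ (Theorem~\ref{thm:pen}). The market may be incomplete. What matters is that log Kelly wealth grows and spreads out.

\item \textbf{Constrained problem.} Take a KL ball of any positive radius. In a general market, the optimal payoff is growth optimal under a belief whose density is bounded in $L^2$ by a power of a moment of \emph{log} Kelly wealth (Theorem~\ref{thm:belief}). In the Black--Scholes market, the optimal portfolio therefore approaches the Kelly portfolio at rate $\sqrt{\log T/T}$ (Theorem~\ref{thm:rate}). This covers bounded utilities and risk neutrality, and the rate cannot be improved (Theorem~\ref{thm:sharp}).

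\item \textbf{Role of the divergence.} For power utility and $\varphi(s)=s^{k+o(1)}$ we find the turnpike explicitly (Theorem~\ref{thm:phi}). It is the same for all $\eta>0$, jumps at $\eta=0$, and equals the Kelly portfolio exactly when $k=1$ and $\eta>0$. Neither source of uncertainty produces the Kelly limit alone.
\end{enumerate}

The closest earlier result is the abstract turnpike theorem of Guasoni, Kardaras, Robertson and Xing (2014). It holds in semimartingale markets under the condition $u'(x)/x^{p-1}\to1$. Its convergence is under horizon-dependent ``myopic'' probabilities, which reduce to $\mP$ when $p=0$. Theorem~\ref{thm:pen} gives the conclusion of that logarithmic case for utilities that are far from logarithmic and need not vary regularly. For expected utility with independent returns, regular variation is also necessary (Huberman and Ross (1983)). Rates for the classical turnpike in factor models are given by Yamamichi (2025). They are exponential when the long-term yield is positive, unlike the rate found here.

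Compared with long-run robust control of power utility (Knispel (2012)), our model has no ambiguity about the market. Compared with Long (2026), who shows that maximizers of a fixed wealth quantile in repeated betting converge to the Kelly bet, we do not start from a criterion that ignores tails. To our knowledge, long-horizon limits have not been studied for intractable claims.

\subsection{Organization}

Section~\ref{sec:form} states the model. Section~\ref{sec:opt} derives the optimality conditions. Sections~\ref{sec:pen} and~\ref{sec:con} treat the penalized and constrained problems. Section~\ref{sec:power} proves sharpness and treats other divergences, and Section~\ref{sec:end} concludes. The existence proof is in Appendix~\ref{app}.

\section{Problem formulation}\label{sec:form}

\subsection{The market and the robust problems}

Let $(\Omega,\mathcal F,(\mathcal F_t),\mP)$ be a filtered probability space. For each $T$, the set $\A_T\subset L^0_+(\mathcal F_T)$ is convex, closed in probability and solid, that is, $0\le X'\le X\in\A_T$ implies $X'\in\A_T$. It contains the constant $1$ and a \emph{Kelly payoff} $\Xh_T>0$, defined by
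\begin{equation}\label{eq:num}
\E[X/\Xh_T]\le1\qquad\text{for all }X\in\A_T .
\end{equation}
These properties hold for the superhedgeable payoffs of a semimartingale market with an equivalent martingale measure and nonnegative interest rates (Kramkov and Schachermayer (1999), Karatzas and Kardaras (2007)).

Let $\mathcal K$ be the set of probability measures $\kappa$ on $\mathcal F_T\otimes\mathcal B([0,1])$ with first marginal $\mP$. We write $Y$ for the second coordinate and $\nu_\kappa$ for its law. Let $\varphi\ge0$ be convex and superlinear with $\varphi(1)=0$. Set $D_\varphi(\nu,\nu_0)=\int\varphi(\dd\nu/\dd\nu_0)\,\dd\nu_0$ if $\nu\ll\nu_0$, and $+\infty$ otherwise. With $D_\eta=\{\nu:D_\varphi(\nu,\nu_0)\le\eta\}$, define
\[
V^c(X)=\inf_{\kappa:\ \nu_\kappa\in D_\eta}\E_\kappa[U(X,Y)],\qquad
V^p(X)=\inf_{\kappa}\big\{\E_\kappa[U(X,Y)]+\theta D_\varphi(\nu_\kappa,\nu_0)\big\}.
\]
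By disintegration these are the infima over couplings used by Guan, Liang and Ma (2025), so they depend only on the law of $X$. Their suprema over $\A_T$ are $J^c_T$ and $J^p_T$, and a maximizer is called an \emph{optimal decision}. Until Section~\ref{sub:phi}, we take $\eta,\theta>0$ and the KL divergence, denoted by $H(\nu)=\int\log(\dd\nu/\dd\nu_0)\,\dd\nu$.

\begin{assumption}[Utility function]\label{asp:U}
The function $U:[0,\infty)\times[0,1]\to[0,\infty)$ is continuous, concave in $x$, and $C^1$ on $(0,\infty)\times(0,1]$. Moreover $U(0,y)=0<U(1,1)$, and for some $K\ge1$,
\[
K^{-1}xU_x(x,y)\le yU_y(x,y)\le KxU_x(x,y).
\]
\end{assumption}

Thus a one percent fall in the claim is comparable to a one percent fall in wealth. Differentiating $U$ along the curves $(xe^{-Kt},ye^t)$ and $(xe^{-t/K},ye^t)$ gives
\begin{equation}\label{eq:trade}
U\big(x(y'/y)^{1/K},y\big)\le U(x,y')\le U\big(x(y'/y)^{K},y\big),\qquad 0<y\le y'\le1 .
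\end{equation}

\begin{assumption}[Nominal law]\label{asp:N}
The law $\nu_0$ has a density $f_0$, and its distribution function satisfies $0<F_0<1$ on $(0,1)$. For some $c_0,C_0>0$ and $q\ge1$,
\[
yf_0(y)\ge c_0F_0(y)(1-F_0(y)),\qquad \log\frac1{F_0(y)}\le C_0\Big(1+\log\frac1y\Big)^q,\qquad 0<y<1 .
\]
For this $q$, the quantity $G_T:=\|(1+\log^+\Xh_T)^q\|_{L^2(\mP)}$ is finite for each $T$.
\end{assumption}

\subsection{Examples}

\begin{example}[Multiplicative claims]
Assumption~\ref{asp:U} holds with $K=1$ for $U(x,y)=u(xy)$, whenever $u\ge0$ is continuous, concave, nonconstant and $C^1$ on $(0,\infty)$, with $u(0)=0$. Examples are $z^p$ with $0<p\le1$, $z/(1+z)$ and $1-e^{-z}$. The last is the state-dependent CARA utility of Guan, Liang and Ma (2025), with a risk aversion coefficient $y$ that may approach zero. Finite sums of terms $u_i(xy^{b_i})$ with $b_i>0$ are also covered.
\end{example}

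\begin{example}[Nominal laws]
The conditions on $\nu_0$ hold with $q=1$ for every beta law, and with $q=2$ for every lognormal law conditioned on $[0,1]$.
\end{example}

\begin{example}[Black--Scholes market]\label{ex:BS}
Let $B$ be a Brownian motion generating the filtration. The interest rate is $r\ge0$, and the stock has volatility $\sigma>0$ and drift $r+\sigma\lambda$, where $\lambda>0$. Then
\[
\rho_t=e^{-rt-\lambda B_t-\lambda^2t/2},\qquad \A_T=\{X\ge0:\E[\rho_TX]\le1\},\qquad \Xh_T=1/\rho_T,
\]
and $G_T=O(T^q)$. The Kelly portfolio holds the fraction $\lambda/\sigma$ of wealth in the stock. We write $\pi^T_t$ for the fraction that replicates a given optimal decision.
\end{example}

\subsection{Notations and standard tools}

We write $\Pb$ for the standard normal tail and $d_{TV}$ for the supremum over events of the difference of two laws. Constants $C$ may change from line to line and never depend on $T$. We use the following facts.

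\begin{enumerate}
\item[(F1)] Every sequence in $\A_T$ has forward convex combinations that converge a.s.\ to an element of $\A_T$ (Delbaen and Schachermayer (1994, Lemma A1.1)).
\item[(F2)] In Example~\ref{ex:BS}, the nondecreasing function of $B_T$ with the same law as $X\in\A_T$ is strictly cheaper than $X$, unless it equals $X$ a.s.\ (Dybvig (1988), Jin and Zhou (2008)).
\item[(F3)] If $N$ is a martingale or a nonnegative supermartingale on $[0,T]$, then
$\mP(\sup_t|N_t|+[N]_T^{1/2}>\epsilon)\le C\epsilon^{-1}\sup_t\E|N_t|$ with a universal $C$ (Dellacherie and Meyer (1982, Chapters VI--VII)).
\end{enumerate}

\section{Existence and optimality conditions}\label{sec:opt}

Assumptions~\ref{asp:U} and~\ref{asp:N} hold throughout this section. By \eqref{eq:trade} and concavity,
$y^KU(1,1)\le U(1,y)\le U(y^{1/K},1)$. Since $D_\eta$ is weakly compact and does not contain $\delta_0$, we have $V^c(1)>0$. Fix $y_0\in(0,1)$, independent of the market. In the constrained problem, choose it so that
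\begin{equation}\label{eq:y0}
U(1,y_0)\le V^c(1)/2\le J^c_T/2 .
\end{equation}
Define
\[
y(x)=y_0(1\vee x)^{-K},\qquad L(x)=\log\frac1{F_0(y(x))}.
\]
By \eqref{eq:trade}, $U(x,y(x))\le U(1,y_0)$. Also $L(x)$ is the entropy of $\nu_0$ conditioned on $[0,y(x)]$. It is therefore the cost to the adversary of neutralizing wealth $x$. By \eqref{eq:num}, $\mP(\log(X/\Xh_T)>t)\le e^{-t}$ for $X\in\A_T$, so
\begin{equation}\label{eq:w}
w:=\sup_{X\in\A_T}\|L(X)\|_2\le CG_T .
\end{equation}

\begin{proposition}\label{prop:ex}
Both problems have finite values and admit optimal decisions. For each optimal decision $X^*$, some $\kappa^*$ attains the inner infimum and satisfies
\begin{equation}\label{eq:inv}
\E_{\kappa^*}[U(X,Y)]\le\E_{\kappa^*}[U(X^*,Y)]\qquad\text{for all }X\in\A_T .
\end{equation}
In the constrained problem, $H(\nu_{\kappa^*})=\eta$, and there is $\theta>0$, depending on $T$, such that $\kappa^*$ minimizes $\E_\kappa[U(X^*,Y)]+\theta H(\nu_\kappa)$ over $\mathcal K$.
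\end{proposition}

The proof is in Appendix~\ref{app}. We write $\E^*=\E_{\kappa^*}$ and $\nu^*=\nu_{\kappa^*}$. The next lemma is a form of the entropy-transport optimality conditions of Liero, Mielke and Savar\'e (2018), with the regularity that we need.

\begin{lemma}\label{lem:foc}
In both problems, $\dd\nu^*/\dd\nu_0$ has a version $g$ that is positive, nonincreasing and locally Lipschitz on $(0,1]$. Moreover, $\kappa^*$-a.s.,
\begin{gather}
U(X^*,Y)+\theta\log g(Y)\le U(X^*,y)+\theta\log g(y)\qquad\text{for all }y\in(0,1],\label{eq:foc}\\
U_y(X^*,Y)=-\theta g'(Y)/g(Y).\label{eq:score}
\end{gather}
\end{lemma}

\begin{proof}
\textbf{Step 1}: \textit{An almost everywhere inequality.}
Let $g$ be any version, and let $\Lambda\in L^1(\kappa^*)$ be the left side of \eqref{eq:foc}. If $H(\nu)<\infty$, monotone convergence shows that $t\mapsto H((1-t)\nu^*+t\nu)$ has right derivative $\int\log g\,\dd(\nu-\nu^*)\in[-\infty,\infty)$ at zero.

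Take an event $A\subset\Omega\times[0,1]$ on which $X^*$ is bounded, and a Borel set $E$ with $\nu_0(E)>0$. Obtain $\kappa$ from $\kappa^*$ by redrawing $Y$ from $\nu_0(\cdot\,|E)$ on $A$. Then $H(\nu_\kappa)<\infty$. Differentiating the penalized objective from $\kappa^*$ towards $\kappa$ gives
\[
\E^*[\Lambda;A]\le\E^*\Big[\int\big(U(X^*,y)+\theta\log g(y)\big)\,\nu_0(\dd y|E);A\Big].
\]
The choice $E=[0,1]$ shows that $\log g\in L^1(\nu_0)$, so $\nu^*$ is equivalent to $\nu_0$. Since $A$ and $E$ are arbitrary, $\Lambda\le U(X^*,y)+\theta\log g(y)$ holds $\kappa^*\otimes\nu_0$-a.e.

\textbf{Step 2}: \textit{A monotone version.}
Let $\Gamma$ be the support of the law of $(X^*,\Lambda)$, and put
\[
\psi(y)=\inf_{(x,l)\in\Gamma}\{U(x,y)-l\}.
\]
Step 1 and continuity give $\psi\ge-\theta\log g$ a.e. As $\psi$ is nondecreasing, it is finite on $(0,1]$. Conversely, $\psi(Y)\le U(X^*,Y)-\Lambda=-\theta\log g(Y)$ a.s. Hence $e^{-\psi/\theta}$ is a version of $g$, and it satisfies \eqref{eq:foc}.

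\textbf{Step 3}: \textit{Lipschitz continuity.}
Fix $y_1>0$, $y_1\le y<y'\le1$ and $\delta\in(0,1)$. Choose $(x,l)\in\Gamma$ with $U(x,y)-l\le\psi(y)+\delta$. We read $xU_x$ as $0$ when $x=0$. By concavity and \eqref{eq:trade},
\[
(1-2^{-1/K})\,xU_x(x,y)\le U(x,y)-U(x,y/2)\le\psi(1)+1-\psi(y_1/2).
\]
For the same reasons,
\[
\psi(y')-\psi(y)\le\delta+U(x,y')-U(x,y)\le\delta+xU_x(x,y)\big((y'/y)^K-1\big).
\]
Letting $\delta\downarrow0$ shows that $\psi$ is Lipschitz on $[y_1,1]$. Since $Y$ has a Lebesgue density, it is a.s.\ an interior point at which $g$ is differentiable. Then \eqref{eq:score} is the first-order condition for \eqref{eq:foc}.
\end{proof}

\section{Turnpike of the penalized problem}\label{sec:pen}

In this section we show that the optimal decision is asymptotically equal to the Kelly payoff. We need the following property of the market.

\begin{assumption}[Growth and spreading]\label{asp:M}
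As $T\to\infty$, $\Xh_T\to\infty$ in probability, and $d_{TV}(\log\Xh_T+t,\log\Xh_T)\to0$ for every $t\in\mathbb R$.
\end{assumption}

For example, suppose that $\log\Xh_T=\int_0^T(r_t+|\lambda_t|^2/2)\,\dd t+\int_0^T\lambda_t\cdot\dd B_t$, where $(r,\lambda)$ is independent of $B$, $r\ge0$ and $\int_0^\infty|\lambda_t|^2\dd t=\infty$. The assumption then follows by conditioning on $(r,\lambda)$. By the central limit theorem in total variation, it also holds when $\log\Xh_T$ is a random walk whose steps have positive mean, finite variance and an absolutely continuous component. Both classes include incomplete markets.

\begin{theorem}[Kelly turnpike for payoffs]\label{thm:pen}
Let $U(x,y)=u(xy)$, where $u$ is continuous and strictly concave on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $u(0)=0$ and $u(z)/\log z\to\infty$ as $z\to\infty$. Let $f_0(y)=y^{a-1}\ell(y)$, where $a>0$ and $\ell$ is continuous and positive on $[0,1]$. Suppose that Assumption~\ref{asp:M} holds and $\log^+\Xh_T\in L^2$ for each $T$. Then, for every $\theta>0$, any optimal decisions $X^*_T$ of the penalized problem satisfy
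\[
\lim_{T\to\infty}\E\big|X^*_T/\Xh_T-1\big|=0 .
\]
\end{theorem}

The idea is that the adversary can hold $XY$ at a fixed level $z_0$. The leading cost of doing so is $\theta a\,\E\log X$, and this cost takes the place of the investor's utility.

\begin{proof}
Assumptions~\ref{asp:U} and~\ref{asp:N} hold with $K=q=1$. We omit the index $T$ and put $R=X^*/\Xh$.

\textbf{Step 1}: \textit{Comparison with the Kelly payoff.}
The function $u(z)-\theta a\log z$ tends to $+\infty$ at $0$ and at $\infty$. Let $z_0$ be a global minimizer, so that $z_0u'(z_0)=\theta a$. Define
\[
\Delta(t)=\frac{u(z_0e^t)-u(z_0)}\theta-at,\qquad
b(x)=\frac{u(z_0)-u(z_0x)}\theta+a(x-1).
\]
Then $\Delta\ge0$ and $\Delta(t)\ge a|t|-C$. The function $b$ is convex and nonnegative, and it vanishes only at $1$. Put
\[
\Yh=1\wedge\frac{z_0}{\Xh},\quad S=-\log Y,\quad \Sh=-\log\Yh,\quad \xi=\log\frac{\Xh Y}{z_0},\quad \zeta=\log^+\frac{z_0}{\Xh},
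\]
so that $\Sh-S=\xi+\zeta$. Since $\E[1/\Xh]\le1$ and $\Xh\to\infty$ in probability, $\E\zeta$ is bounded and tends to zero. Also $\xi\in L^1(\kappa^*)$, because $\log\Xh\in L^1$, $H(\nu^*)<\infty$, and $S$ has an exponential moment under $\nu_0$.

Under $\kappa^*$, the variable $S$ has density $f(s)=g(e^{-s})e^{-as}\ell(e^{-s})1_{\{s\ge0\}}$. Apply \eqref{eq:foc} with $y=\Yh$, and use $X^*\Yh\le z_0R$. This gives
\[
\log\frac{f(\Sh)}{f(S)}\ge\frac{u(X^*Y)-u(z_0R)}\theta-a\xi-\varepsilon,
\qquad \varepsilon:=a\zeta+\log\frac{\ell(Y)}{\ell(\Yh)} .
\]
The right side equals
\[
\frac{u(X^*Y)-u(\Xh Y)}\theta+a(1-R)+b(R)+\Delta(\xi)-\varepsilon .
\]
The first two terms have nonnegative expectations, by \eqref{eq:inv} and \eqref{eq:num}. Therefore
\begin{equation}\label{eq:key}
\E\,b(R)+\E^*\Delta(\xi)\le\E^*\log\frac{f(\Sh)}{f(S)}+\E^*\varepsilon .
\end{equation}

\textbf{Step 2}: \textit{Smoothing.}
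For $N\ge1$ let $k_N(t)=N/(\pi(N^2+t^2))$ and $f_N=f*k_N$. Since $g$ is nonincreasing,
\[
f(s+t)\ge e^{-a}\,\frac{\min\ell}{\max\ell}\,f(s)\qquad\text{for }t\in[0,1].
\]
Also $k_N\ge1/(2\pi N)$ on $[-1,1]$. Hence $f\le C_1Nf_N$ everywhere, with $C_1\ge1$ independent of $T$ and $N$. The bound $k_N(s+t)\le(1+|t|/N)^2k_N(s)$ passes to $f_N$, and $\E^*\log(f_N(S)/f(S))\le0$ by Jensen's inequality. Inserting $f_N(\Sh)$ and $f_N(S)$ in the ratio, we obtain
\begin{equation}\label{eq:smooth}
\E^*\log\frac{f(\Sh)}{f(S)}\le\E\log\frac{f(\Sh)}{f_N(\Sh)}+2\log\Big(1+\frac{\E^*|\xi|+\E\zeta}N\Big).
\end{equation}

With $N=1$, \eqref{eq:key} and \eqref{eq:smooth} give $a\E^*|\xi|\le C+2\log(C+\E^*|\xi|)$. So $\E^*|\xi|$ is bounded in $T$. It follows that $Y=z_0e^\xi/\Xh$ tends to zero in probability, as does $\Yh$. Hence $\E^*\varepsilon\to0$.

\textbf{Step 3}: \textit{Spreading.}
Let $\chi$ be an independent variable with density $k_N$, so that $S+\chi$ has density $f_N$. Put $\delta=d_{TV}(\Sh,S+\chi)$. We have
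\[
d_{TV}(\Sh+\chi,S+\chi)\le\tfrac12\|k_N'\|_1\,\E^*|\Sh-S|\le C/N .
\]
Since $\Sh=\log\Xh-\log z_0$ with probability tending to one, Assumption~\ref{asp:M} and dominated convergence give $d_{TV}(\Sh,\Sh+\chi)\to0$. Thus $\limsup_T\delta\le C/N$.

Split the law of $\Sh$ into a part $\mu_1\le f_N(s)\,\dd s$ of mass $1-\delta$ and a remainder of mass $\delta$. Then
\[
\E\log\frac{f(\Sh)}{f_N(\Sh)}\le\int\Big(\frac f{f_N}-1\Big)\dd\mu_1+\delta\log(C_1N)\le\delta\big(1+\log(C_1N)\big).
\]

\textbf{Conclusion:} By \eqref{eq:key} and \eqref{eq:smooth}, $\limsup_T\E\,b(R)\le C(1+\log N)/N$ for every $N\ge1$. Hence $R\to1$ in probability. Since $\E R\le1$, we get $\E|R-1|\le2\E(1-R)^+\to0$.
\end{proof}

\begin{remark}
In a semimartingale market the ratio $R_t$ of the two wealth processes is a nonnegative supermartingale with $R_0=1$. Apply (F3) to $\E[R_T|\mathcal F_t]-1$ and to $R_t-\E[R_T|\mathcal F_t]$. This shows that $\sup_{t\le T}|R_t-1|$ and $\int_0^T\dd[R]_t$ tend to zero in probability. In an It\^o market with volatility matrix $\sigma_t$ and Kelly portfolio $\widehat\pi$, it follows that
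\[
\int_0^T|\sigma_t^\top(\pi^T_t-\widehat\pi_t)|^2\,\dd t\longrightarrow0\quad\text{in probability}.
\]
The portfolios thus agree over the whole horizon. This passage from payoffs to portfolios follows Guasoni, Kardaras, Robertson and Xing (2014). Step 2 is related to the continuity estimates for entropy of Polyanskiy and Wu (2016).
\end{remark}

\section{Turnpike of the constrained problem}\label{sec:con}

Theorem~\ref{thm:pen} does not transfer to the constrained problem by duality, because the multiplier varies with $T$. With a fixed entropy budget, the adversary can neutralize large wealth only on rare events. We show that this still determines the limiting portfolio, with no growth condition on $U$.

\subsection{A bound in general markets}

\begin{theorem}\label{thm:belief}
Suppose that Assumptions~\ref{asp:U} and~\ref{asp:N} hold, and let $X^*$ be an optimal decision of the constrained problem. There is a probability density $Z$ on $(\Omega,\mathcal F_T,\mP)$, vanishing on $\{X^*=0\}$, such that
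\[
\E[ZX/X^*]\le1\quad\text{for all }X\in\A_T,\qquad \|Z\|_2\le CG_T^3 .
\]
Here $Z/X^*=0$ on $\{X^*=0\}$, and $C$ depends only on $U$, $\nu_0$ and $\eta$.
\end{theorem}

Thus $X^*$ is the Kelly payoff under the belief $Z\cdot\mP$, which plays the role of the myopic probability. For a classical power investor in the Black--Scholes market, $\|Z\|_2$ grows exponentially in $T$. Here it grows at most polynomially.

\begin{proof}
Put $m=X^*U_x(X^*,Y)/\theta$, with $m=0$ on $\{X^*=0\}$. Concavity gives $0\le m\le U(X^*,Y)/\theta$. Apply \eqref{eq:inv} to $X^*+t(X-X^*)$ and let $t\downarrow0$. The difference quotients increase and are bounded below by $-U(X^*,Y)$, so
\[
\E^*[mX/X^*;X^*>0]\le\E^*m .
\]
We take $Z=\E^*[m|\mathcal F_T]/\E^*m$. It remains to bound $\|m\|_2$ above and $\E^*m$ below.

\textbf{Step 1}: \textit{The upper bound.}
A nonincreasing density satisfies $g\le1/F_0$. Taking $y=y(X^*)$ in \eqref{eq:foc} therefore gives
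\[
U(X^*,Y)+\theta\log g(Y)\le U(1,y_0)+\theta L(X^*).
\]
The left side has expectation $J^c_T+\theta\eta$. By \eqref{eq:y0}, it follows that $U(1,y_0)\le\theta\,\E L(X^*)\le\theta w$. Dividing by $\theta$ now removes the multiplier:
\begin{equation}\label{eq:master}
m+\log g(Y)\le L(X^*)+w .
\end{equation}
Since $s\log^2s\le1$ on $(0,1]$, the negative part of $\log g(Y)$ has norm at most $1$ in $L^2(\kappa^*)$. Hence $\|m\|_2\le1+2w$.

\textbf{Step 2}: \textit{The worst-case law is not too close to $\nu_0$.}
Let $\tau=\int(g-1)^+\dd\nu_0=\E^*(1-1/g(Y))^+$. We have $s\log s\le(s-1)^+(1+\log s)$ for $s>0$. By \eqref{eq:master} and the Cauchy--Schwarz inequality,
\[
\eta=\int g\log g\,\dd\nu_0\le\E^*\Big[\Big(1-\frac1{g(Y)}\Big)^+\big(1+L(X^*)+w\big)\Big]\le\sqrt\tau\,(1+2w).
\]

\textbf{Step 3}: \textit{The lower bound.}
We use \eqref{eq:score} and the one-dimensional Cheeger argument (cf.\ Bobkov and Houdr\'e (1997)):
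\begin{align*}
K\,\E^*m&\ge\frac1\theta\E^*[YU_y(X^*,Y)]=\int_0^1(-g')\,yf_0\,\dd y\ge c_0\int_0^1(-g')F_0(1-F_0)\,\dd y\\
&=\frac{c_0}2\iint|g(y)-g(y')|\,\nu_0(\dd y)\nu_0(\dd y')\ge\frac{c_0}2\int|g-1|\,\dd\nu_0=c_0\tau .
\end{align*}

\textbf{Conclusion:} The three steps give $\|Z\|_2\le K(1+2w)^3/(c_0\eta^2)$. The result follows from \eqref{eq:w}.
\end{proof}

\subsection{Convergence of the optimal portfolio}

\begin{theorem}[Kelly turnpike for portfolios]\label{thm:rate}
In the Black--Scholes market, suppose that Assumptions~\ref{asp:U} and~\ref{asp:N} hold and $\eta>0$. Every optimal decision of the constrained problem is a nondecreasing function of $B_T$ and has price $1$. Its portfolio satisfies
\[
\E\Big|\pi^T_t-\frac\lambda\sigma\Big|^2\le C\,\frac{T^2\log T}{(T-t)^3},\qquad T\ge2,\quad 0\le t<T .
\]
In particular, $|\pi_0^T-\lambda/\sigma|\le C\sqrt{\log T/T}$.
\end{theorem}

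\begin{proof}
Taking $X=1_A/\E[\rho_T1_A]$ in Theorem~\ref{thm:belief} gives $Z\le\rho_TX^*$. Since $\E Z=1\ge\E[\rho_TX^*]$, we have $Z=\rho_TX^*$. So every optimal decision has price $1$. By law invariance and (F2), $X^*$ is a nondecreasing function of $B_T$.

Let $Z_t=\E[Z|\mathcal F_t]$ and $\Sigma_t=\E[Z^2|\mathcal F_t]$. For $t<T$, $Z_t$ is a smooth positive function of $(t,B_t)$, and $\dd Z_t=Z_tb_t\,\dd B_t$ with $b_t=\sigma\pi_t^T-\lambda$. Differentiating the heat kernel gives
\begin{equation}\label{eq:delta}
b_t=\frac{\E[Z(B_T-B_t)|\mathcal F_t]}{(T-t)Z_t}.
\end{equation}
If a law has density $d$ with respect to $N(0,s)$, the variational formula for entropy bounds its squared mean by $2s\,\E[d\log d]\le2s\log\E[d^2]$. Hence
\[
b_t^2\le\frac2{T-t}\log\frac{\Sigma_t}{Z_t^2}.
\]

Let $\tau_n=\inf\{t:\int_0^tb_s^2\,\dd s\ge n\}$ and $I_n(t)=\E\int_0^{t\wedge\tau_n}b_s^2\,\dd s=-2\,\E\log Z_{t\wedge\tau_n}$. Since $\Sigma_t\ge Z_t^2$ and $\Sigma$ is a martingale,
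\[
\E[b_t^2;t<\tau_n]\le\frac2{T-t}\,\E\log\frac{\Sigma_{t\wedge\tau_n}}{Z_{t\wedge\tau_n}^2}\le\frac2{T-t}\big(\log\Sigma_0+I_n(t)\big).
\]
The left side is $I_n'(t)$ for a.e.\ $t$. Gronwall's inequality gives $\log\Sigma_0+I_n(t)\le T^2(T-t)^{-2}\log\Sigma_0$. Substituting this and letting $n\to\infty$, we get $\E b_t^2\le2T^2(T-t)^{-3}\log\Sigma_0$. Finally, $\Sigma_0\le CT^{6q}$ by Theorem~\ref{thm:belief}.
\end{proof}

\section{Sharpness and the role of the divergence}\label{sec:power}

This section concerns the constrained problem in the Black--Scholes market with $U(x,y)=(xy)^p$. Let $Q_\nu$ be the quantile function of $\nu$, and let $\Xi=\Pb(B_T/\sqrt T)$, which is uniform on $(0,1)$. If $X$ is a nondecreasing function of $B_T$, the rearrangement inequality gives
\begin{equation}\label{eq:quant}
V^c(X)=\inf_{\nu\in D_\eta}\E[X^pQ_\nu(\Xi)^p].
\end{equation}
By homogeneity, a payoff of price $x$ has value at most $x^pJ^c_T$.

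The digital option $1_{\{B_T>z\sqrt T\}}$ has price $c(z)=e^{-rT}\Pb(z+\lambda\sqrt T)$. Investing all capital in it shows that
\begin{equation}\label{eq:dig}
J^c_T\ge h(\Pb(z))\,c(z)^{-p},\qquad h(t):=\inf_{\nu\in D_\eta}\int_0^tQ_\nu(s)^p\,\dd s .
\end{equation}
The normal hazard rate at $x$ is at least $x^+$. Hence
\begin{equation}\label{eq:haz}
c(z+1)\le e^{-\lambda\sqrt T}c(z),\qquad z\ge0 .
\end{equation}
An optimal decision that is nondecreasing in $B_T$ and has price $1$ is a mixture of digital options:
\begin{equation}\label{eq:layers}
X^*=\int_{[-\infty,\infty)}\frac{1_{\{B_T>z\sqrt T\}}}{c(z)}\,\mu_T(\dd z).
\end{equation}
The probability measure $\mu_T$ records how capital is divided among the strikes.

\subsection{Sharpness of the rate}

\begin{theorem}\label{thm:sharp}
In Theorem~\ref{thm:rate}, let $U(x,y)=(xy)^p$ with $0<p\le1$. Then
\[
\liminf_{T\to\infty}\sqrt{\frac T{\log T}}\,\big(\sigma\pi_0^T-\lambda\big)\ge1,
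\]
and $X_T^*/\Xh_T\to0$ in probability.
\end{theorem}

\begin{proof}
Integrating the first inequality of Assumption~\ref{asp:N} gives $F_0(y)\le Cy^{c_0}$. If $H(\nu)\le\eta$ and $\nu([0,y])\ge t$, data processing gives $t\log(1/F_0(y))\le\eta+\log2$. Hence $Q_\nu(t)\ge e^{-C/t}$ on $D_\eta$, and so $h(t)\ge e^{-C/t}$ with a larger $C$.

Fix $\delta\in(0,1)$. Put $z_1=\sqrt{(1-\delta)\log T}$ and $\epsilon=\mu_T([-\infty,z_1))$. The part of \eqref{eq:layers} with $z<z_1$ is at most $1/c(z_1)$, and the rest has price $1-\epsilon$. Since $x^p$ is subadditive and $Y\le1$,
\[
J_T^c\le(1-\epsilon)^pJ_T^c+c(z_1)^{-p}\le(1-p\epsilon)J^c_T+c(z_1)^{-p}.
\]
Using \eqref{eq:dig} at $z_1+1$, and then \eqref{eq:haz}, we obtain
\[
p\epsilon\le\exp\Big(\frac C{\Pb(z_1+1)}-p\lambda\sqrt T\Big)=\exp\Big(T^{(1-\delta)/2+o(1)}-p\lambda\sqrt T\Big).
\]
In particular $\epsilon=o(T^{-1/2})$. By \eqref{eq:delta} and Fubini's theorem, $\sqrt T\sigma\pi_0^T$ is the $\mu_T$-average of the normal hazard rate at $z+\lambda\sqrt T$. Therefore $\sigma\pi_0^T\ge(1-\epsilon)(\lambda+z_1/\sqrt T)$. Letting $T\to\infty$ and then $\delta\downarrow0$ proves the first claim.

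For the second, note that $\E[\rho_TX^*;B_T\le z_1\sqrt T]\le\epsilon\to0$, while $\mP(B_T\le z_1\sqrt T)\to1$.
\end{proof}

Thus the convergence of payoffs in Theorem~\ref{thm:pen} fails for the constrained problem, although the limiting portfolio is the same.

\subsection{The turnpike for a general divergence}\label{sub:phi}

We now replace Assumption~\ref{asp:N} and the KL divergence by the following.

\begin{assumption}[Tail exponents]\label{asp:phi}
The law $\nu_0$ has no atoms, the superlinear function $\varphi$ is finite on $[0,\infty)$, and
\[
\lim_{y\downarrow0}\frac{\log F_0(y)}{\log y}=a\in(0,\infty),\qquad
\lim_{s\to\infty}\frac{\log\varphi(s)}{\log s}=k\in[1,\infty).
\]
\end{assumption}

We allow $\eta=0$, with the convention $D_0=\{\nu_0\}$. Define
\[
\beta=1+\frac pa\quad\text{if }\eta=0,\qquad
\beta=1+\frac pa\cdot\frac k{k-1}\quad\text{if }\eta>0,
\]
so that $\beta=\infty$ when $k=1$ and $\eta>0$.

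\begin{lemma}\label{lem:tail}
Suppose that Assumption~\ref{asp:phi} holds.
\begin{enumerate}
\item For every $t>0$, $h(t)>0$. If $\beta<\infty$, then $h(t)\ge t^{\beta+o(1)}$ as $t\downarrow0$.
\item For each $\beta_1\in(1,\beta)$, some $\bar\nu\in D_\eta$ satisfies $Q_{\bar\nu}(t)^p\le Ct^{\beta_1-1}$ on $(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\eta=0$, both claims follow from $Q_{\nu_0}(t)=t^{1/a+o(1)}$. Let $\eta>0$.

(1) Take $\nu\in D_\eta$ and put $s=F_0(Q_\nu(t))$, which is positive because $\nu\ll\nu_0$. If $s<t$, Jensen's inequality gives $s\varphi(t/s)\le\eta$. By superlinearity, $s$ and hence $Q_\nu(t)$ are bounded away from zero uniformly in $\nu$. If $k>1$, the same inequality gives $s\ge t^{k/(k-1)+o(1)}$, so $Q_\nu(t)^p\ge t^{\beta-1+o(1)}$ uniformly in $\nu$. Now use $h(t)\ge(t/2)\inf_\nu Q_\nu(t/2)^p$.

(2) For $\alpha\in(1-1/k,1)$, the law with distribution function $F_0^\alpha$ has divergence $\int_0^1\varphi(\alpha s^{\alpha-1})\,\dd s<\infty$. Mixing it into $\nu_0$ with a small weight gives $\bar\nu\in D_\eta$ with $Q_{\bar\nu}(t)^p\le t^{p/(a\alpha)+o(1)}$. Choose $\alpha$ close to $1-1/k$.
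\end{proof}

\begin{theorem}[Explicit turnpike]\label{thm:phi}
Suppose that Assumption~\ref{asp:phi} holds, $0<p<1$ and $\eta\ge0$. Optimal decisions exist, and for any choice of them and every fixed $t$,
\[
\int_0^t\Big|\pi_s^T-\frac\lambda{\sigma(1-p/\beta)}\Big|^2\dd s\longrightarrow0\quad\text{in probability as }T\to\infty .
\]
\end{theorem}

\begin{proof}
By H\"older's inequality, $\sup_{X\in\A_T}\E X^{p'}<\infty$ for $p<p'<1$. So $\{X^p:X\in\A_T\}$ is uniformly integrable. As $V^c$ is concave and $|V^c(X)-V^c(X')|\le\E|X^p-(X')^p|$, existence follows from (F1). Since $0<J^c_T<\infty$, homogeneity and (F2) show that every optimal decision has the form \eqref{eq:layers}.

\textbf{Step 1}: \textit{A lower bound on the value.}
For finite $\beta$, let $\Psi_\beta(x)=(p(\lambda+x)^2-\beta x^2)/2$. It attains its maximum $\Psi^*$ only at $x^*=p\lambda/(\beta-p)$. For $\beta=\infty$, put $x^*=0$ and $\Psi^*=p\lambda^2/2$. Apply \eqref{eq:dig} and Lemma~\ref{lem:tail}(1), with $z=x^*\sqrt T$ if $\beta<\infty$ and $z=1$ otherwise. This gives the first of the estimates
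\begin{equation}\label{eq:low}
J^c_T\ge e^{T(pr+\Psi^*+o(1))},\qquad c(0)^{-p}=o(J_T^c).
\end{equation}
The second follows in all cases from $z=1$ and \eqref{eq:haz}.

\textbf{Step 2}: \textit{Concentration of $\mu_T$.}
Fix $\delta>0$ and let $I=\{z\ge0:|z/\sqrt T-x^*|\le\delta\}$. We show that $\mu_T(I)\to1$. Choose $\beta_1\in(1,\beta)$ such that
\[
\Psi':=\sup\{\Psi_{\beta_1}(x):x\ge0,\ |x-x^*|\ge\delta\}<\Psi^*,
\]
and take $\bar\nu$ from Lemma~\ref{lem:tail}(2). For any $\nu'\in D_\eta$ and $T\ge4$, the law $\nu=(1-1/T)\nu'+\bar\nu/T$ lies in $D_\eta$. It satisfies
\begin{equation}\label{eq:mix}
Q_\nu(s)\le Q_{\nu'}\Big(\frac s{1-1/T}\Big)\quad(s\le\tfrac12),\qquad
Q_\nu(s)^p\le C(Ts)^{\beta_1-1}\quad(0<s<1).
\end{equation}

Split \eqref{eq:layers} as $X^*=X'+X''$, where $X'$ contains the strikes in $I$. Write $X'=\chi(\Xi)$, with $\chi$ nonincreasing and zero on $[1/2,1)$. Put $\widetilde X=\chi((1-1/T)\Xi)$. By \eqref{eq:mix} and a change of variable,
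\[
\E[(X')^pQ_\nu(\Xi)^p]\le\E[\widetilde X^pQ_{\nu'}(\Xi)^p].
\]
Passing from $X'$ to $\widetilde X$ replaces each strike $z\in I$ by the $\tilde z\ge-1$ with $\Pb(\tilde z)=\Pb(z)/(1-1/T)$. The normal hazard rate is bounded away from zero on $[-1,\infty)$, so $z-\tilde z=O(1/T)$. It is $O(\sqrt T)$ near $z+\lambda\sqrt T$, so $c(\tilde z)/c(z)=1+O(T^{-1/2})$ uniformly on $I$. Hence $\widetilde X$ has price at most $(1+o(1))\mu_T(I)$.

In $X''$, the negative strikes contribute at most $1/c(0)$. The strikes in $[j,j+1)$ contribute at most $1_{\{\Xi<\Pb(j)\}}/c(j+1)$. By subadditivity and \eqref{eq:mix},
\[
\E[(X'')^pQ_\nu(\Xi)^p]\le c(0)^{-p}+CT^{\beta_1}\sum_{j\ge0,\ [j,j+1)\not\subset I}\Pb(j)^{\beta_1}c(j+1)^{-p}.
\]
The $j$th term is at most $C\exp(prT+p(j+2+\lambda\sqrt T)^2/2-\beta_1j^2/2)$. Since $\beta_1>p$, the sum is at most $e^{T(pr+\Psi'+o(1))}$. By \eqref{eq:low}, the whole expression is $o(J^c_T)$, uniformly in $\nu'$.

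Add the two estimates and take the infimum over $\nu'$. By \eqref{eq:quant},
\[
J_T^c\le V^c(\widetilde X)+o(J_T^c)\le\big(\mu_T(I)^p+o(1)\big)J^c_T .
\]
Thus $\mu_T(I)\to1$.

\textbf{Step 3}: \textit{From strikes to portfolios.}
Let $W_s=B_s+\lambda s$, a Brownian motion under the risk-neutral measure $\mathbb Q$. One unit of capital invested in the digital option with $z=(v-\lambda)\sqrt T$ has, at time $t$, the discounted value
\[
\frac{\Pb\big((vT-W_t)/\sqrt{T-t}\big)}{\Pb(v\sqrt T)}\longrightarrow e^{vW_t-v^2t/2}.
\]
For each value of $W_t$, the convergence is locally uniform in $v>0$. Put $v^*=\lambda+x^*=\lambda/(1-p/\beta)$ and $M_s=e^{v^*W_s-(v^*)^2s/2}$. Let $M^T$ be the discounted optimal wealth. Step 2, with $\delta\downarrow0$, gives $\liminf_TM_t^T\ge M_t$. Both variables have $\mathbb Q$-mean one, so $M^T_t\to M_t$ in $L^1(\mathbb Q)$. By (F3),
\[
\sup_{s\le t}|M^T_s-M_s|+\int_0^t(\sigma\pi_s^TM_s^T-v^*M_s)^2\,\dd s\longrightarrow0
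\]
in probability. Since $M$ is continuous and positive, and $\mathbb Q$ is equivalent to $\mP$ on $\mathcal F_t$, the theorem follows.
\end{proof}

\subsection{Summary and implications}

If $Y$ is known to be independent of the market, the objective factors as $\E[X^p]\inf_{\nu\in D_\eta}\int y^p\,\dd\nu$. Ambiguity then has no effect, and the investor holds Merton's portfolio $\lambda/(\sigma(1-p))$. Table~\ref{tab} compares this case with Theorem~\ref{thm:phi}.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|c|}
\hline
\textbf{Dependence} & \textbf{Marginal law} & \textbf{Turnpike / Kelly portfolio}\\
\hline
independent & any $\eta\ge0$ & $2$\\
unknown & known & $3/2$\\
unknown & $\chi^2$ ball, any $\eta>0$ & $4/3$\\
unknown & KL ball, any $\eta>0$ & $1$\\
\hline
\end{tabular}
\medskip
\caption{Long-run stock holdings for $U(x,y)=\sqrt{xy}$ and uniform $\nu_0$.}\label{tab}
\end{table}

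The KL and $\chi^2$ divergences agree to second order at $\nu_0$, up to a constant factor. Nevertheless they select different long-run portfolios, however small the radius.

\section{Conclusion}\label{sec:end}

For claims that scale the worth of wealth, unknown dependence and KL ambiguity together lead a long-horizon investor to the Kelly portfolio, with no regular variation of her utility. Under a penalty, her terminal wealth is asymptotically Kelly wealth. Under a constraint, her Black--Scholes portfolio converges at the sharp rate $\sqrt{\log T/T}$. Divergences of faster polynomial growth give explicit turnpikes between the Kelly and Merton portfolios.

Two questions remain open. Theorem~\ref{thm:belief} holds in general markets, but we have deduced convergence of the constrained portfolio only in the Black--Scholes case. We have also not treated divergences of linear growth, such as the Hellinger distance, which allow an atom at $Y=0$.

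\appendix
\section{Existence of optimal decisions and saddle points}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
\textbf{Step 1}: \textit{Redrawing the claim.}
Take $X\in\A_T$, $\kappa\in\mathcal K$ and $A\in\mathcal F_T$ with $\mP(A)=s$. Let $\kappa'$ agree with $\kappa$ off $A$, and on $A$ draw $Y$ from $\nu_0$ conditioned on $[0,y(X)]$. With $h_2$ denoting binary entropy,
\begin{equation}\label{eq:redraw}
\begin{aligned}
\E_{\kappa'}[U(X,Y)]&\le\E_\kappa[U(X,Y);A^c]+sU(1,y_0),\\
H(\nu_{\kappa'})&\le H(\nu_\kappa)+h_2(s)+w\sqrt s .
\end{aligned}
\end{equation}
To see the second bound, let $\nu_1$ be the law of $Y$ under $\kappa$ given $A^c$. Convexity gives $H(\nu_{\kappa'})\le(1-s)H(\nu_1)+\E[L(X);A]$, and the chain rule gives $(1-s)H(\nu_1)\le H(\nu_\kappa)+h_2(s)$.

Apply \eqref{eq:redraw} with $\kappa=\mP\otimes\nu_0$ and $A=\{X>N\}$ for large $N$. As $\A_T$ is bounded in probability, both values are finite. Let $v_X(\eta')$ be the constrained value of $X$ at radius $\eta'$. It is finite, nonincreasing and convex on $(0,\infty)$, and hence continuous there.

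\textbf{Step 2}: \textit{Optimal decisions.}
Both objectives are concave in $X$. By (F1), some maximizing sequence $X_n$ converges a.s.\ to $X\in\A_T$. Fix $\delta>0$ and $\kappa$, with $H(\nu_\kappa)<\eta$ in the constrained case. Apply \eqref{eq:redraw} to $X_n$ and $A_n=\{X_n>X+\delta\}$, whose probability tends to zero. Since $U(\cdot,y)$ is subadditive, the resulting $\kappa_n$ satisfy
\[
\limsup_n\E_{\kappa_n}[U(X_n,Y)]\le\E_\kappa[U(X,Y)]+U(\delta,1),\qquad
\limsup_nH(\nu_{\kappa_n})\le H(\nu_\kappa).
\]
Let $\delta\downarrow0$ and minimize over $\kappa$, using continuity of $v_X$ in the constrained case. This shows that $X$ is optimal.

\textbf{Step 3}: \textit{Saddle points.}
The set $\mathcal K$ is compact in the stable topology of Young measures (Castaing, Raynaud de Fitte and Valadier (2004)). In this topology, $H(\nu_\kappa)$ is lower semicontinuous, and $\E_\kappa[U(X,Y)]$ is continuous for bounded $X$. Restrict $\kappa$ to the compact convex set $\{H\le\eta\}$, or to $\{H\le1+J^p_T/\theta\}$ in the penalized case. This changes no inner infimum.

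By Fan (1953), $\min\sup=\sup\min$ for a real function that is convex and lower semicontinuous on a compact convex set in the minimizing variable, and concave in the other. Apply this to the bounded elements of $\A_T$. We obtain $\kappa^*$ under which the objective of every bounded $X\in\A_T$ is at most the optimal value. Solidity and monotone convergence extend this to all of $\A_T$. If $X^*$ is optimal, then $\kappa^*$ attains its inner infimum and \eqref{eq:inv} holds.

\textbf{Step 4}: \textit{The multiplier.}
In the constrained case, \eqref{eq:redraw} with $A=\Omega$ and \eqref{eq:y0} give $v_{X^*}(\eta')\le J^c_T/2<v_{X^*}(\eta)$ for large $\eta'$. Hence $v_{X^*}$ has a subgradient $-\theta<0$ at $\eta$. Thus
\[
\E_\kappa[U(X^*,Y)]+\theta H(\nu_\kappa)\ge J^c_T+\theta\eta\qquad\text{for all }\kappa\in\mathcal K .
\]
Taking $\kappa=\kappa^*$ gives $H(\nu^*)=\eta$, so $\kappa^*$ attains equality.
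\end{proof}

\end{document}
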